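\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\K}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cV}{\mathcal V}
\newcommand{\Ren}{\mathcal R}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\sH}{\mathsf H}
\newcommand{\sB}{\mathsf B}
\newcommand{\sI}{\mathsf I}
\newcommand{\sN}{\mathsf N}
\newcommand{\cpi}{C_{\mathsf{PI}}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\veps}{\varepsilon}
\newcommand{\mmid}{\,\|\,}
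\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\polylog}{polylog}

\title{R\'enyi-Infinity Logconcave Sampling at the Poincar\'e Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that an arbitrary logconcave distribution on $\R^d$ can be sampled
to high accuracy in R\'enyi-infinity divergence with $\Ot(d^2\Lambda)$
evaluation queries, where $\Lambda$ is the largest eigenvalue of its
covariance. The start needs to be warm only in $L^2$. This removes the factor
$q$ from the known bound for R\'enyi divergence of order $q$, and lowers the
bound for order infinity from $d^{2.5}$ to $d^2$ in isotropic position. The
new ingredient is a feedback term that makes the proximal sampler
hypercontractive, even if the target satisfies no log-Sobolev inequality.
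\end{abstract}

\section{Introduction}

Let $V:\R^d\to\R\cup\{\infty\}$ be convex and lower semicontinuous, and let
$\pi\propto e^{-V}$ be a full-dimensional probability measure. We adopt the
usual normalization of its position and scale:
\begin{equation}\label{eq:ground}
B(0,1)\subset\mathsf L_g:=\{x\in\R^d:V(x)-\inf V\le10d\}\,.\tag{ground-set}
\end{equation}
Write $\Lambda=\|\cov\pi\|$ and $R^2=\E_\pi|\cdot|^2$, and for an initial
distribution $\pi_0$ write $M_q=\|d\pi_0/d\pi\|_{L^q(\pi)}$. Kook and Vempala
\cite[Theorem 1.1]{KV26a} proved two bounds on the number of evaluations of $V$
needed to reach error $\veps$ in the R\'enyi divergence $\Ren_q$. For finite
$q$ above a logarithmic threshold and $M_q\le10$, their bound is
$\Ot(qd^2\Lambda\log^3\frac1\veps)$. For $q=\infty$ and $M_\infty\le10$, it is
$\Ot(d^2R\Lambda^{1/2}\polylog\frac1\veps)$. A stronger output guarantee thus
requires both more queries and a warmer start. We ask whether it has to.

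\emph{Can a pointwise guarantee be obtained with as few queries, and from as
weak a start, as a guarantee of constant order?}

Up to logarithmic factors, it can.

\begin{thm}[Pointwise logconcave sampling from an $L^2$-warm start]\label{thm:main}
Let $\pi\propto e^{-V}$ be a logconcave distribution on $\R^d$ that satisfies
\eqref{eq:ground} and is given by an evaluation oracle for $V$. There is an
algorithm that, given $\Lambda\ge\|\cov\pi\|$, $\veps\in(0,1)$, and an initial
distribution $\pi_0$ with $M_2\le10$, returns $X^*$ with
\[
\Ren_\infty(\law X^*\mmid\pi)\le\veps\,.
\]
In expectation it uses $O(1)$ draws from $\pi_0$ and
$O\bigl(d^2\Lambda\polylog\frac{2d(1+\Lambda)}{\veps}\bigr)$ evaluation queries.
\end{thm}

Since $\Ren_q\le\Ren_\infty$ and $M_2\le M_q$, the theorem covers both cases
above. It saves a factor $q$ in the first, and a factor $R/\Lambda^{1/2}$ in
the second, which is $\sqrt d$ for isotropic $\pi$. The factor $q$ disappears
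from \cite[Corollary 1.2]{KV26a} as well.

\begin{cor}[Well-conditioned distributions]\label{cor:wc}
Suppose that $0\prec\alpha I\preceq\nabla^2V\preceq\beta I$ and that $V$ is
minimized at the origin. Let $\kappa=\beta/\alpha$. If $M_2\le10$, then
$\Ot(\kappa d\polylog\frac1\veps)$ expected evaluation queries suffice to
return $X^*$ with $\Ren_\infty(\law X^*\mmid\pi)\le\veps$.
\end{cor}

To our knowledge, the bounds of \cite{KV26a} were the best available from a
warm start at large orders. Two later results are related. From a cold start,
\cite{KV26b} reach $\Ren_q=O(1)$ for near-isotropic targets with
$\Ot(q^{1/2}d^{2.5})$ queries. For $\Lambda\ge1$ and $M_\infty=O(1)$, Liu, Peng,
Stepin, and Tang \cite{LPST26} sample in total variation with
$\Ot(d^2\Lambda^{1/2})$ queries. Theorem~\ref{thm:main} matches the latter cost
for near-isotropic targets, with a weaker hypothesis and a stronger conclusion.
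We do not obtain their square-root dependence on large $\Lambda$, and our
logarithmic factors are larger than those of \cite{KV26a}.

The earlier R\'enyi bounds come from the \emph{proximal sampler} \cite{LST21}.
With step size $\tau$, its forward step moves $x$ to $y\sim\sN(x,\tau I)$, and
its backward step draws the next point from
\[
\pi_{y,\tau}(dx)\propto e^{-|x-y|^2/(2\tau)}\,\pi(dx)\,.
\]
$\mathsf{In\text{-}and\text{-}Out}$ \cite{KVZ26,KV25a} implements this chain
with $\tau\approx d^{-2}$ by rejection sampling, after replacing $\pi$ by its
exponential lift to dimension $n=d+1$:
\begin{equation}\label{eq:lift}
\bar\pi(dx\,dt)\propto e^{-d\cdot t}\,\mathbf 1_{\K}(x,t)\,dx\,dt\,,\qquad
\K=\{(x,t):V(x)\le d\cdot t\}\,.\tag{exp-lift}
\end{equation}
The first marginal of $\bar\pi$ is $\pi$, and by \cite[Lemma 1.3]{KV26a},
\begin{equation}\label{eq:liftcov}
\|\cov\bar\pi\|\le\bar\Lambda:=\Lambda+2/d\lesssim\Lambda\,.
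\end{equation}
Under a Poincar\'e inequality, $\Ren_q$ decays at a rate proportional to $1/q$.
To raise the order, or to reach $q=\infty$, one uses hypercontractivity
\cite{KZ25,KV25a,KV25c}, which amounts to a log-Sobolev inequality. Even after
truncation to a ball, the log-Sobolev constant of an isotropic logconcave
measure can be of order $\sqrt d$ \cite{LV24}. We therefore change the chain.
The next lemma counts exact backward steps; \S\ref{sec:impl} implements them.

\begin{lem}\label{lem:main}
Let $\bar\pi$ be logconcave on $\R^n$, $n\ge2$, with
$\|\cov\bar\pi\|\le\bar\Lambda$, and let $D\ge n$ exceed a universal constant.
Suppose we are given $17$ independent points whose densities relative to
$\bar\pi$ have $L^2(\bar\pi)$-norm at most $3$. Using $\polylog D$ exact backward
steps of size at most $\bar\Lambda\polylog D$, one can generate $X$ such that
\[
\P(X\in A)\le(1+D^{-1})\,\bar\pi(A)+2e^{-D}\qquad\text{for every Borel set }A\,.
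\]
\end{lem}

\paragraph{Technical ideas.}
The obstruction is easiest to see when the target has an exponential tail in
an unknown direction. Excess mass far out in that tail returns at constant
speed, so it outlives the relaxation time. We show that, once the step size
exceeds $\Lambda$ by a polylogarithmic factor, every slow mode looks like this.
After polylogarithmically many steps from a point $y$, the chain is distributed
approximately as the stationary law \emph{translated} by a vector $g(y)$.
Moreover, $g$ approximates the displacement of the optimal transport to
stationarity. Subtracting a small multiple of $g$ should then decrease relative
entropy by a fixed proportion, by displacement convexity.

We cannot afford to compute $g$, since a single sample estimates it with error
of order $\sqrt d$. Instead we make this error Gaussian and use it as part of
the noise that the forward step needs anyway. Run the chain, and subtract from
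its endpoint all the Gaussian increments that it used. By time reversal, the
difference between an independent sample and this vector is almost exactly
Gaussian, with a \emph{known} covariance. Away from stationarity the same
difference has mean close to $-g$. We feed it back with a weight that decreases
geometrically, and the R\'enyi order increases geometrically.

Several ingredients are borrowed. The time-reversal identity is a discrete form
of the forward--backward decomposition of Lyons and Zheng \cite{LZ88}.
Lemma~\ref{lem:one} combines the remainder in a transport inequality with a
Poincar\'e inequality, as in Cordero-Erausquelin \cite{CE17} and the works cited
there. Bounding correlations by mutual information, and chaining such bounds,
follows \cite{RZ16,AAV18}. Proposition~\ref{prop:structure} is in the spirit of
the infimum convolution conjecture \cite{LW08} and of the recent log-Sobolev
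inequality for sub-Gaussian logconcave measures \cite{Ope26}; we use neither.

\paragraph{Preliminaries.}
For $1<q<\infty$, set
$\Ren_q(\alpha\mmid\pi)=\frac q{q-1}\log\|d\alpha/d\pi\|_{L^q(\pi)}$, and set
$\Ren_\infty(\alpha\mmid\pi)=\log\|d\alpha/d\pi\|_{L^\infty(\pi)}$. We write $\KL$
for relative entropy, $\sI$ for mutual information, $W_p$ for Wasserstein
distance, and $\cpi$ for the Poincar\'e constant. Let $\gamma_t=\sN(0,tI)$ and
$\gamma=\gamma_1$, and let $\alpha+v$ be the translate of a law $\alpha$ by $v$.
For a random vector, $\|X\|_p=(\E|X|^p)^{1/p}$ and $\var X=\|X-\E X\|_2^2$. We
use the following known results.

\begin{enumerate}[label=(F\arabic*),leftmargin=*,itemsep=1pt]
\item A logconcave law $\alpha$ on $\R^n$ has
$\cpi(\alpha)\lesssim\|\cov\alpha\|\log n$ \cite{Kla23}. If $X\sim\alpha$, then
$\P(|X|>t\|X\|_2)\le e^{1-t}$ \cite{LV07}. The functional $\KL(\cdot\mmid\alpha)$
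is convex along $W_2$-geodesics \cite{McC97}.
\item The proximal sampler for $\alpha$ with step size $\tau$ has norm at most
$(1+\tau/\cpi(\alpha))^{-1}$ on mean-zero functions in $L^2(\alpha)$
\cite{CCSW22,KO25}.
\item Let $\alpha$ be $s$-strongly logconcave. Then $\cpi(\alpha)\le1/s$, the
centered law is sub-Gaussian with variance proxy $1/s$, and
$W_2^2(\cdot,\alpha)\le\frac2s\KL(\cdot\mmid\alpha)$ \cite{BGL14}. If
$\alpha'\propto e^{\ip{u,\cdot}}\alpha$, then $W_\infty(\alpha,\alpha')\le|u|/s$
\cite[Proposition 1.1]{KMP24}.
\item If $\nabla^2\phi\preceq\beta I$, then the optimal transport map from the
density $e^{-\phi}$ to a $1$-strongly logconcave density is
$\sqrt\beta$-Lipschitz \cite{Caf00,CP23}.
\item Let $X$ be isotropic and logconcave, and let $B$ be an independent
Brownian motion. The law of $X$ given $(sX+B_s)_{s\le t}$ is $t$-strongly
logconcave. Its mean $a_t$ and covariance $A_t$ satisfy $da_t=A_t\,d\tilde B_t$
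for a Brownian motion $\tilde B$. For a universal $C_*\ge1$ and all
$t\le1/(C_*\log^2n)$, we have $\P(\sup_{s\le t}\|A_s\|\ge2)\le e^{-1/(C_*t)}$
\cite[Theorem 61]{KL24}.
\end{enumerate}

\section{Slow modes of the proximal sampler via optimal transport}\label{sec:structure}

In this section and the next we prove Lemma~\ref{lem:main}. Set
\[
\ell=\lceil C_0\log D\rceil\,,\qquad S=\ell^2+1\,,\qquad b=\ell^{-C_1}\,.
\]
Here $C_0$ and $C_1$ are large constants, and $D$ is large enough in terms of
them that each fixed power of $\ell$ below, including $1/b$, is at most $D$. In
these two sections, implicit constants do not depend on $C_0$ or $C_1$. We use
two symbols whose values may change from line to line:
\[
\zeta=\ell^{O(1)}\sqrt b\,,\qquad\delta=D^{O(1)}e^{-\Omega(\ell)}\,.
\]
The choice of $C_1$ makes $\zeta$ smaller than any required inverse power of
$\ell$. The choice of $C_0$ does the same for $\delta$ and $D$.

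Rescale so that $\cov\bar\pi\preceq bI$. Our algorithm commutes with
translations, so we may assume that $\bar\pi$ is centered. Define
\[
\mu=\bar\pi*\gamma_b\,,\qquad\nu=\mu*\gamma=e^{-U},\qquad
\rho_y(dx)\propto e^{-|x-y|^2/2}\mu(dx)\,,\qquad\sH(Y)=\KL(\law Y\mmid\nu)\,.
\]
The Hessian of $-\log\rho_y$ lies between $I$ and $(1+1/b)I$. The mean of
$\rho_y$ is $m(y)=y-\nabla U(y)$, and $\nabla m(y)=\cov\rho_y$. In particular
$0\preceq\nabla^2U\preceq I$, and $m$ is $1$-Lipschitz. Let $P$ be the kernel of
the $\nu$-reversible chain
\[
X_k\sim\rho_{Y_{k-1}}\,,\qquad Y_k=X_k+G_k\,,\qquad G_k\sim\gamma\,.
\]
This is the proximal sampler for $\mu$ with its two half-steps interchanged. By
(F1) and (F2), $P$ has norm at most $1/2$ on mean-zero functions in $L^2(\nu)$.
By (F3), $W_\infty(\rho_y,\rho_{y'})\le|y-y'|$.

Call a random vector \emph{tame} if its $L^4$-norm is $O(D^3)$. The last
inequality gives $\|Y_k\|_4\le\|Y_0\|_4+O(\sqrt n)$, so the chain preserves
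tameness uniformly in $k$.

Let $\check Y=Y_S-\sum_{k=1}^SG_k$. Given $Y_0=y$, denote the laws of $X_S$ and
$\check Y$ by $\mu_y$ and $\check\nu_y$, and their common mean by $g(y)$. Let
$\check\nu=\int\check\nu_y\,\nu(dy)$. We measure a change of shape by $\cE$ and
a translation by $F$:
\begin{gather*}
\cE(y)=W_2^2(\mu_y-g(y),\mu)+W_2^2(\check\nu_y-g(y),\check\nu)\,,\\
F(v)=\KL(\nu+v\mmid\nu)\,,\qquad\Phi(y)=F(g(y))+\cE(y)\,.
\end{gather*}
The goal of this section is to bound both by relative entropy.

\begin{prop}\label{prop:structure}
Let $Y,Z$ be jointly distributed and tame, and suppose that
\[
K:=\sH(Y)+\E\,\KL\bigl(\law(Z\mid Y)\mmid P^{\ell S}(Y,\cdot)\bigr)<\infty\,.
\]
Let $T$ be the optimal transport map from $\law Z$ to $\nu$. Then
\[
\E\Phi(Z)\le3K+\delta\,,\qquad\|Z-T(Z)-g(Z)\|_2^2\le\ell^{O(1)}K+\delta\,.
\]
\end{prop}

\paragraph{Concentration.}
We begin with two consequences of (F5).

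\begin{lem}\label{lem:loc}
\textup{(a)} $\nu\{y:\cpi(\rho_y)>\ell^2b\}\le\delta$.

\textup{(b)} If $X'\sim\mu$ and $Y'\sim\nu$, then for any random variable $O$,
\[
\|\E[X'\mid O]\|_2\le\ell^2\sqrt{b\,\sI(X';O)}+4^{-\ell}\,,\qquad
\|\E[Y'\mid O]\|_2\le2\sqrt{\sI(Y';O)}+4^{-\ell}\,.
\]
\end{lem}

\begin{proof}
(a) Let $\Sigma=\cov\bar\pi$ and $\tilde X\sim\bar\pi*\sN(0,bI-\Sigma)$, so that
$\tilde X/\sqrt b$ is isotropic. For independent $G,G'\sim\gamma$, let
$\tilde Y=\tilde X+G$ have density $e^{-\tilde U}$. Then
$Y=\tilde Y+\Sigma^{1/2}G'\sim\nu$, and
\[
\nabla^2U(Y)=\E[\nabla^2\tilde U(\tilde Y)\mid Y]-\cov(\nabla\tilde U(\tilde Y)\mid Y)\,.
\]
Given $Y$, the law of $G'$ is $1$-strongly logconcave and
$\nabla\tilde U(\tilde Y)$ is a $\sqrt b$-Lipschitz function of $G'$. The last
covariance is therefore at most $bI$, and
$\cov\rho_Y\preceq\E[\cov(\tilde X\mid\tilde Y)\mid Y]+bI$. The matrix
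$\cov(\tilde X\mid\tilde Y)$ is always at most $I$. By (F5) with $t=b$, it is at
most $2bI$ except with probability $e^{-1/(C_*b)}$. Markov's inequality gives
$\P(\|\cov\rho_Y\|>4b)\le b^{-1}e^{-1/(C_*b)}\le\delta$. Now apply (F1).

(b) Apply (F5) to the isotropic image $X$ of $X'$, with $t=1/(C_*\ell^2)$. Let
$\sigma$ be the first time that $\|A_s\|\ge2$. The vector
$a_{t\wedge\sigma}+(X-a_t)$ is centered and sub-Gaussian with proxy $4t+1/t$. It
equals $X$ outside an event of probability $e^{-\ell^2}$, so its $L^2$-distance
from $X$ is $O(\sqrt n\,e^{-\ell^2/4})\le4^{-\ell}$. As $\cov\mu\preceq2bI$, the
vector $X'$ is within $4^{-\ell}$ of a centered sub-Gaussian vector $N$ with
proxy $s^2=O(b\ell^2)$. Take $N$ conditionally independent of $O$ given $X'$.
The Donsker--Varadhan formula gives
$\|\E[N\mid O]\|_2^2\le2s^2\sI(N;O)\le2s^2\sI(X';O)$. For $Y'$, the same argument
applies with proxy $1+s^2\le2$.
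\end{proof}

The next lemma is a standard use of Marton's coupling; see \cite{DGW04}.

\begin{lem}\label{lem:T2}
Fix $Y_0=y$. Let $\alpha$ be the law of $X_k$ or $Y_k$, or, when $k=S$, of
$\check Y$. Then $W_2^2(\cdot,\alpha)\le16k\,\KL(\cdot\mmid\alpha)$, and hence
$\cpi(\alpha)\le8k$.
\end{lem}

\begin{proof}
Lift a given law to a law of $(X_1,G_1,\dots,X_k,G_k)$ with the same relative
entropy $c$. The chain rule splits $c$ into $2k$ conditional terms $c_i$. Couple
this process to the true chain one variable at a time. By (F3), the $i$-th
variable increases the $L^2$-distance between the states by at most
$\sqrt{2c_i}$. The final states are thus within
$\sum_i\sqrt{2c_i}\le2\sqrt{kc}$, and so are the sums of the increments $G_i$.
This proves the transport inequality, which implies the Poincar\'e inequality
\cite{OV00}.
\end{proof}

\paragraph{Two chains differ by a translation.}
For $y,v\in\R^n$, set
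\[
\sB(y,v)=U(y+v)-U(y)-\ip{\nabla U(y),v}\,,\qquad w(y,v)=m(y+v)-m(y)\,.
\]
Then $F(v)=\int\sB(y,v)\,\nu(dy)$, so $F$ is convex and $0\le F(v)\le|v|^2/2$.
The function $\sB(y,\cdot)$ is nonnegative and $1$-smooth, with gradient
$v-w(y,v)$. Therefore
\begin{equation}\label{eq:breg}
|v-w(y,v)|^2\le2\sB(y,v)\,,\qquad\sB(y,v')\le2\sB(y,v)+|v-v'|^2\,.
\end{equation}
Let $\cV(y,v)=\var(X''-X')$, where $(X',X'')$ is the $W_2$-optimal coupling of
$\rho_y$ and $\rho_{y+v}$. We always have $\cV(y,v)\le|v|^2$. A much better bound
holds when $\rho_y$ has a small Poincar\'e constant, with no such assumption on
$\rho_{y+v}$.

\begin{lem}\label{lem:one}
$\cV(y,v)\le3b^{-1/2}\cpi(\rho_y)\,\sB(y,v)$ and
$\|\nabla_yw(y,v)\|_{\rm HS}^2\le4\cV(y,v)$.
\end{lem}

\begin{proof}
Write $\rho_y=e^{-\phi}$, $X''=T(X')$, and $w=w(y,v)$. By (F4), the eigenvalues
$t_i$ of $\nabla T$ lie in $(0,\sqrt{2/b}\,]$ almost everywhere. On this interval
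$t-1-\log t\ge\frac{\sqrt b}3(t-1)^2$. The change of variables formula, strong
convexity of $\phi$, and integration by parts give
\begin{align*}
\KL(\rho_{y+v}\mmid\rho_y)&=\E[\phi(X'')-\phi(X')-\log\det\nabla T]\\
&\ge\tfrac12\|X''-X'\|_2^2+\E\sum_i(t_i-1-\log t_i)
\ge\tfrac12|w|^2+\tfrac{\sqrt b}3\,\E\|\nabla T-I\|_{\rm HS}^2\,.
\end{align*}
Direct computation shows that the left side equals
$\sB(y,v)+\ip{v,w}-\frac12|v|^2$, which is at most $\sB(y,v)+\frac12|w|^2$. Hence
$\E\|\nabla T-I\|_{\rm HS}^2\le3b^{-1/2}\sB(y,v)$, and the Poincar\'e inequality
proves the first claim. For the second,
\[
\nabla_yw=\cov X''-\cov X'=\cov(X'',X''-X')+\cov(X''-X',X')\,.
\]
Each term has Hilbert--Schmidt norm at most $\cV^{1/2}$, because
$\cov X',\cov X''\preceq I$.
\end{proof}

A \emph{splitting} of a random vector $Y$ is a representation $Y=Y'+v+r$,
possibly on a larger probability space, in which $v$ and $r$ are tame and
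$Y'\sim\nu$ is independent of $v$. Its \emph{size} is $a=\E F(v)+\|r\|_2^2$.

\begin{lem}\label{lem:rigid}
Let $Y_0=Y_0'+v+r$ be a splitting of size $a$, and let $\cF=\sigma(Y_0',v,r)$.
There is a coupling of the chains from $Y_0$ and $Y_0'$ in which both use the
same $G_k$, each has the correct transition law given the joint past, and for
$1\le k\le S$,
\[
\E\var(X_k-X_k'\mid\cF)\le\zeta a+\delta\,,\qquad
\|X_k-X_k'-v\|_2^2\le\ell^{O(1)}a+\delta\,.
\]
\end{lem}

\begin{proof}
Define $\cF$-measurable vectors by $v_0=v+r$ and
$v_{k+1}=\int w(y,v_k)\,P^k(Y_0',dy)$. Since $w(y,\cdot)$ is $1$-Lipschitz and
vanishes at $0$, we have $|v_k|\le|v_0|$. Each $Y_k'$ has law $\nu$ and is
independent of $v$. So \eqref{eq:breg} gives
\[
\|v_{k+1}-v\|_2\le\|v_k-v\|_2+\|w(Y_k',v)-v\|_2\le\|v_k-v\|_2+\sqrt{2a}\,.
\]
Hence $\|v_k-v\|_2^2\lesssim S^2a$ for $k\le S$, and
$\E\sB(Y_k',v_k)\lesssim S^2a$ by \eqref{eq:breg} again. Apply
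Lemma~\ref{lem:one} outside the exceptional set of Lemma~\ref{lem:loc}(a). On
that set, use $\cV\le|v_0|^2$, tameness, and Cauchy--Schwarz. We obtain
\begin{equation}\label{eq:EV}
\E\cV(Y_k',v_k)\le\zeta a+\delta\,.
\end{equation}

Given the past, draw $X_{k+1}$, $X_{k+1}''$, $X_{k+1}'$ from $\rho_{Y_k}$,
$\rho_{Y_k'+v_k}$, $\rho_{Y_k'}$, with both consecutive pairs optimally coupled.
Then add the same $G_{k+1}$ to $X_{k+1}$ and $X_{k+1}'$. Let
$r_k=Y_k-Y_k'-v_k$, so that $r_0=0$ and $\|X_{k+1}-X_{k+1}''\|_2\le\|r_k\|_2$. By
the law of total variance, the Poincar\'e inequality for $P^k(Y_0',\cdot)$, and
Lemma~\ref{lem:one},
\[
\|X_{k+1}''-X_{k+1}'-v_{k+1}\|_2^2
=\E\cV(Y_k',v_k)+\E\var\bigl(w(Y_k',v_k)\mid\cF\bigr)
\le(1+32k)\,\E\cV(Y_k',v_k)\,.
\]
Thus $\|r_{k+1}\|_2\le\|r_k\|_2+(\zeta a+\delta)^{1/2}$ by \eqref{eq:EV}, and
$\|r_k\|_2^2\le\zeta a+\delta$ for $k\le S$. Both claims follow from
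$X_k-X_k'=v_k+r_k$.
\end{proof}

\paragraph{An estimator with Gaussian error.}
We first apply the coupling to two stationary chains.

\begin{lem}\label{lem:gauss}
If $Y_0\sim\nu$, then $\E[\cE(Y_0)+|g(Y_0)|^2]\le\delta$ and
$\E W_2^2(\law(X_{S-1}\mid Y_0),\mu)\le\delta$. Moreover, for any
$z,z^\circ\in\R^n$ and independent $Y^\circ\sim P^S(z^\circ,\cdot)$ and
$\check Y\sim\check\nu_z$,
\begin{equation}\label{eq:gauss}
W_2\bigl(\law(Y^\circ-\check Y),\,\sN(g(z^\circ)-g(z),SI)\bigr)
\le\cE(z^\circ)^{1/2}+\cE(z)^{1/2}+\delta\,.
\end{equation}
\end{lem}

\begin{proof}
Take any coupling of $Y_0,Y_0'\sim\nu$ and apply Lemma~\ref{lem:rigid} with
$v=0$. The spectral gap gives $\|\E[Y_\ell\mid Y_0]\|_2\le2^{-\ell}\sqrt{2n}$,
and the same holds for the second chain. Therefore
\[
\|Y_\ell-Y_\ell'\|_2^2\le\zeta\|Y_0-Y_0'\|_2^2+\delta
\le\tfrac12\|Y_0-Y_0'\|_2^2+\delta\,.
\]
Start from independent $Y_0,Y_0'$, concatenate $\ell$ such couplings, and add
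one non-expansive step. Then $\|X_k-X_k'\|_2\le\delta$ for $k\in\{S-1,S\}$. The
increments are shared, so $\|\check Y-\check Y'\|_2\le\delta$ too. The whole
second chain, including its increments, is independent of $Y_0$. Conditioning
on $Y_0$ proves the first two claims.

Now read the stationary chain backward in time. Given $(X_k,Y_k,\dots,Y_S)$, the
law of $Y_{k-1}$ is $\sN(X_k,I)$. The vectors $Y_{k-1}-X_k$ are therefore
independent standard Gaussians, and
\[
Y_0-\check Y=\sum_{k=1}^S(Y_{k-1}-X_k)\sim\gamma_S\,.
\]
So the law of $Y_0-\check Y'$, a difference of independent samples from $\nu$
and $\check\nu$, is within $\delta$ of $\gamma_S$ in $W_2$. Since
$P^S(z^\circ,\cdot)=\mu_{z^\circ}*\gamma$, the definition of $\cE$ gives
\eqref{eq:gauss}.
\end{proof}

\paragraph{The entropy of a translation.}
We need two elementary estimates.

\begin{lem}\label{lem:elem}
\textup{(a)} Let $\alpha$ be a law, $v\in\R^n$, and $s=W_2(\alpha,\mu+v)$. Then
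$\KL(\alpha*\gamma\mmid\nu+v)\le s^2/2$, and
\[
\tfrac12F(v)-\tfrac32s^2\le\KL(\alpha*\gamma\mmid\nu)\le2F(v)+\tfrac32s^2\,.
\]
\textup{(b)} Let $O=\xi(\omega)+N$, where $\xi$ and $N$ are square-integrable.
Draw $\omega'$ from $\law(\omega\mid O)$ using fresh randomness. Then
\[
\|\xi-\E[\xi\mid O]\|_2\le\sqrt2\,\|\E[N\mid\omega,\omega']\|_2\,,
\]
and $\sI(M;\omega'\mid\omega)\le\sI(\omega;O)$ for every random variable $M$ on
the original space.
\end{lem}

\begin{proof}
(a) The first bound follows from joint convexity of $\KL$. Write
$Y=Y'+v+r\sim\alpha*\gamma$ with $Y'\sim\nu$ and $\|r\|_2=s$. Then
\[
\KL(\alpha*\gamma\mmid\nu)=\KL(\alpha*\gamma\mmid\nu+v)+\E[U(Y'+v+r)-U(Y'+r)]\,.
\]
As $0\preceq\nabla^2U\preceq I$, the last expectation is within $s^2/2$ of
$F(v)+\E\ip{v-w(Y',v),r}$. By \eqref{eq:breg}, the inner-product term has
absolute value at most $s\sqrt{2F(v)}$. Young's inequality gives both bounds.

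(b) Let $\xi'=\xi(\omega')$. The pair $(\omega,\omega')$ is exchangeable given
$O$, so $\E\ip{\xi-\xi',O}=0$. Hence
\[
\tfrac12\|\xi-\xi'\|_2^2=\E\ip{\xi-\xi',\xi}=-\E\ip{\xi-\xi',N}
\le\|\xi-\xi'\|_2\,\|\E[N\mid\omega,\omega']\|_2\,.
\]
The left side equals $\|\xi-\E[\xi\mid O]\|_2^2$, which proves the first claim.
By data processing,
$\sI(M;\omega'\mid\omega)\le\sI((M,\omega);\omega')\le\sI(O;\omega')=\sI(\omega;O)$.
\end{proof}

\begin{lem}\label{lem:block}
If $Y_0=Y_0'+v+r$ is a splitting of size $a$, then
\[
\E\Phi(Y_0)\le2\sH(Y_0)+\zeta a+\delta\,,\qquad
\|g(Y_0)-v\|_2^2\le\ell^{O(1)}a+\delta\,.
\]
\end{lem}

\begin{proof}
Use the coupling of Lemma~\ref{lem:rigid}, and abbreviate $g=g(Y_0)$. Given
$\cF$, the vector $X_S-X_S'=\check Y-\check Y'$ has mean $g-g(Y_0')$. With
Lemma~\ref{lem:gauss}, this proves the second claim and the bound
\begin{equation}\label{eq:shape}
\E\cE(Y_0)\le2\,\E\cE(Y_0')+4\,\E\var(X_S-X_S'\mid\cF)\le\zeta a+\delta\,.
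\end{equation}
The same two lemmas give
$\E W_2^2(\law(X_{S-1}\mid Y_0),\mu+v)\le\ell^{O(1)}a+\delta$. By data processing
and Lemma~\ref{lem:elem}(a),
\begin{equation}\label{eq:crude}
\E\,\KL(\mu_{Y_0}\mmid\mu)\le\E\,\KL(P^{S-1}(Y_0,\cdot)\mmid\nu)
\le\ell^{O(1)}a+\delta\,.
\end{equation}

The main step is to show that $\sI(Y_0;Y_S)$ is small. We build an observation
that nearly determines $g$ and yet carries little information. Given $Y_0$, draw
a fresh optimally coupled pair $X'\sim\mu$, $X\sim\mu_{Y_0}$, and set
\[
O=(1-\sqrt b)X'+\sqrt b\,X=\sqrt b\,g+\bigl[(1-\sqrt b)X'+\sqrt b\,(X-g)\bigr]\,.
\]
Displacement convexity and \eqref{eq:crude} yield
\[
\sI(Y_0;O)\le\E\,\KL(\law(O\mid Y_0)\mmid\mu)
\le\sqrt b\;\E\,\KL(\mu_{Y_0}\mmid\mu)\le\zeta a+\delta\,.
\]
Apply Lemma~\ref{lem:elem}(b) with $\omega=Y_0$, and let $\hat g=\E[g\mid O]$.
Since $X'$ is independent of $Y_0$, Lemma~\ref{lem:loc}(b) bounds its conditional
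mean given $(\omega,\omega')$. Lemma~\ref{lem:T2} bounds that of $X-g$. We get
\[
\sqrt b\,\|g-\hat g\|_2\le
\sqrt2\,\Bigl(\ell^2\sqrt{b\,\sI(Y_0;O)}+4^{-\ell}+4\sqrt{bS\,\sI(Y_0;O)}\Bigr)\,,
\]
so $\|g-\hat g\|_2^2\le\zeta a+\delta$. The variables $Y_S$ and $O$ are
conditionally independent given $Y_0$. Hence Lemma~\ref{lem:elem}(a) and
\eqref{eq:shape} give
\begin{align*}
\sI(Y_0;Y_S)&\le\sI(Y_0;O)+\E\,\KL(\mu_{Y_0}*\gamma\mmid\nu+\hat g)\\
&\le\sI(Y_0;O)+\tfrac12\E\cE(Y_0)+\tfrac12\|g-\hat g\|_2^2\le\zeta a+\delta\,.
\end{align*}
Consequently,
$\E\,\KL(\mu_{Y_0}*\gamma\mmid\nu)=\sH(Y_S)+\sI(Y_0;Y_S)\le\sH(Y_0)+\zeta a+\delta$.
Finally, Lemma~\ref{lem:elem}(a) gives
$F(g)\le2\KL(\mu_{Y_0}*\gamma\mmid\nu)+3\cE(Y_0)$. Together with
\eqref{eq:shape}, this proves the first claim.
\end{proof}

\paragraph{The optimal displacement.}
It remains to compare a splitting with the optimal transport map.

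\begin{lem}\label{lem:brenier}
Let $Z=Y'+v+r$ be a splitting of size $a$, where $Z$ has a density. Let $T$ be
the optimal map from $\law Z$ to $\nu$. Then
$\|Z-T(Z)-v\|_2^2\lesssim\ell a+\delta$.
\end{lem}

\begin{proof}
For $0\le j\le\ell$, let $O_j=2^{-j}v+N_j$ with fresh independent $N_j\sim\nu$.
Set $\hat v_j=\E[v\mid O_j,\dots,O_\ell]$. Convexity of $F$ gives
$\sI(v;O_j)\le\E F(2^{-j}v)\le2^{-j}a$. Summing these bounds, and applying
Lemmas~\ref{lem:elem}(b) and~\ref{lem:loc}(b) to $O_j$, we find
\[
\sI\bigl(T(Z);(O_j,\dots,O_\ell)\bigr)\le2^{1-j}a\,,\qquad
\|v-\hat v_j\|_2\le3\sqrt{2^ja}+2^{1-\ell}\,.
\]
The vector $\hat v_j-\hat v_{j+1}$ is a function of $(O_j,\dots,O_\ell)$, with
$L^2$-norm at most $\|v-\hat v_{j+1}\|_2$. Lemma~\ref{lem:loc}(b), applied to
$T(Z)\sim\nu$, gives for $j<\ell$
\[
\E\ip{T(Z),\hat v_j-\hat v_{j+1}}
\le\bigl(2\sqrt{2^{1-j}a}+4^{-\ell}\bigr)\bigl(3\sqrt{2^{j+1}a}+2^{1-\ell}\bigr)
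\le12a+\delta\,.
\]
It also gives $\E\ip{T(Z),\hat v_\ell}\le\delta$, because $v$ is tame and
$a\le D^{O(1)}$. Thus $\E\ip{T(Z),\hat v_0}\le12\ell a+\delta$. By independence
$\E\ip{Y',\hat v_0}=0$, and by optimality $\|Z-T(Z)\|_2\le\|Z-Y'\|_2$. Expanding
the squares,
\[
\|Z-T(Z)-\hat v_0\|_2^2\le\|Z-Y'-\hat v_0\|_2^2+2\,\E\ip{T(Z)-Y',\hat v_0}
\lesssim\ell a+\delta\,.
\]
The lemma follows, since $\|v-\hat v_0\|_2^2\lesssim a+\delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:structure}]
Run the true chain from $Y_0=Y$. Suppose that $Y_{jS}$ has a splitting of size
$a_j$. Given $Y_{jS}$, optimally couple $X_{(j+1)S}$ with $X'\sim\mu$. Then
$Y'=X'+G_{(j+1)S}$ has law $\nu$ and is independent of $v=g(Y_{jS})$. This is a
splitting of $Y_{(j+1)S}$, and by Lemma~\ref{lem:block} its size satisfies
\[
a_{j+1}\le\E\Phi(Y_{jS})\le2\sH(Y)+\tfrac12a_j+\delta\,.
\]
Taking $v=0$ initially gives $a_0\le D^{O(1)}$. Therefore
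$a_\ell\le4\sH(Y)+\delta$.

By Lemma~\ref{lem:T2}, $W_2^2(\law Z,\law Y_{\ell S})\le16\ell SK$. Gluing the
couplings gives a splitting of $Z$ of size $a\lesssim\ell SK+\delta$. Also
$\sH(Z)\le K$, by the chain rule and data processing. Apply
Lemmas~\ref{lem:block} and~\ref{lem:brenier} to this splitting.
\end{proof}

\section{Hypercontractivity via feedback}\label{sec:feedback}

\paragraph{One round.}
A round has a weight $\theta$ with $\theta^2S\le1/2$ and an \emph{anchor}
$z^\circ\in\R^n$. From the state $Y$, it proceeds as follows.
\begin{enumerate}[itemsep=1pt]
\item Draw $Z\sim P^{\ell S}(Y,\cdot)$.
\item Using two independent runs of $S$ steps, draw
$Y^\circ\sim P^S(z^\circ,\cdot)$ and $\check Y\sim\check\nu_Z$. Set
$\Xi=Y^\circ-\check Y$.
\item Set $\tilde Y=Z+\theta\,\Xi+\sqrt{1-\theta^2S}\,G$, where $G\sim\gamma$.
\item Draw $x\sim\bar\pi_{\tilde Y,2+b}$, and return $Y^+\sim\sN(x,(1+b)I)$.
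\end{enumerate}
Step 4 maps $\nu*\gamma$ to $\nu$. Each step of $P$ takes one backward step for
$\bar\pi$: to sample $\rho_y$, draw $x\sim\bar\pi_{y,1+b}$ and then a point from
$\sN(\frac{x+by}{1+b},\frac b{1+b}I)$.

The next lemma is hypercontractivity in entropic form. It is essential that the
loss in the coefficient of $c$ is proportional to $\theta$.

\begin{lem}\label{lem:round}
There is $L=\ell^{O(1)}$, $L\ge S$, with the following property. Fix $z^\circ$
and $0<\theta\le1/(4L)$. Give $(Y,Z,\Xi,G,Y^+)$ an arbitrary joint law under
which $Y$ and $Z$ are tame. Let $c$ be the expected relative entropy of its
conditional law given $Y$, with respect to the conditional law prescribed by the
round. Then
\[
\sH(Y^+)\le(1-\theta/2)\,\sH(Y)+(1+\theta L)\,c+\theta\,\Phi(z^\circ)+\delta\,.
\]
\end{lem}

\begin{proof}
Assume the right side is finite. By the chain rule $c=c_1+c_2+c_3+c_4$, with one
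term for each step. Let $K=\sH(Y)+c_1$, so that $\sH(Z)\le K$. Let $T$ be the
optimal map from $\law Z$ to $\nu$, and put $u=T(Z)+g(z^\circ)-Z$. The map
$T+g(z^\circ)$ is optimal from $\law Z$ to $\nu+g(z^\circ)$. By displacement
convexity,
\begin{equation}\label{eq:convex}
\sH(Z+\theta u)\le(1-\theta)K+\theta F(g(z^\circ))\,.
\end{equation}

Given $(Y,Z)$, couple $\Xi$ optimally with $\Xi^*\sim\gamma_S$. Take $\Xi^*$
conditionally independent of $G$ given $(Y,Z,\Xi)$. Note that $\Xi^*$ is
independent of $(Y,Z)$. Consider the residual
\[
r=\Xi-\Xi^*-u=\bigl[\Xi-\Xi^*-g(z^\circ)+g(Z)\bigr]+\bigl[Z-T(Z)-g(Z)\bigr]\,.
\]
By Lemma~\ref{lem:T2} and tensorization, the prescribed law of $\Xi$ given $Z$
satisfies $W_2^2\le32S\,\KL$. With \eqref{eq:gauss}, this bounds the squared
$L^2$-norm of the first bracket by $O(Sc_2+\cE(z^\circ)+\E\cE(Z))+\delta$.
Proposition~\ref{prop:structure} bounds both $\E\cE(Z)$ and the second bracket.
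So for a suitable $L=\ell^{O(1)}$,
\begin{equation}\label{eq:resid}
\|r\|_2^2\le\tfrac L4\bigl(K+c_2+\cE(z^\circ)\bigr)+\delta\,.
\end{equation}

Let $s=\sqrt{1-\theta^2S}$, and write
\[
\tilde Y=(Z+\theta u)+\theta\,\Xi^*+s\,(G+\theta r/s)\,.
\]
If the triple $(Z+\theta u,\ \Xi^*,\ G+\theta r/s)$ had law
$\nu\otimes\gamma_S\otimes\gamma$, then $\tilde Y$ would have law $\nu*\gamma$.
For any law $\alpha$ and vector $t$, the mean of $\alpha$ has norm at most
$\sqrt{2\KL(\alpha\mmid\gamma)}$, and therefore
\[
\KL(\alpha+t\mmid\gamma)\le(1+\theta L)\,\KL(\alpha\mmid\gamma)
+\Bigl(1+\frac1{\theta L}\Bigr)\frac{|t|^2}2\,.
\]
Apply this to the law of $G$ given $(Y,Z,\Xi,\Xi^*)$, with $t=\theta r/s$. Since
$s^2\ge1/2$ and $\theta L\le1$, the chain rule and data processing give
\[
\sH(Y^+)\le\KL(\law\tilde Y\mmid\nu*\gamma)+c_4
\le\sH(Z+\theta u)+(1+\theta L)c_3+\frac{2\theta}L\|r\|_2^2+c_4\,.
\]
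Substitute \eqref{eq:convex} and \eqref{eq:resid}.
\end{proof}

\paragraph{The algorithm.}
Take $L$ to be an integer, and define
\[
N=8L\ell\,,\qquad t_k=\tfrac12\Bigl(1-\frac1{8L}\Bigr)^k,\qquad
\theta_k=\frac{t_k}{2L}\,,\qquad\lambda_k=1-t_k\,.
\]
Add $\gamma_{1+b}$ noise to each of the $17$ inputs and apply $P^\ell$,
obtaining $Y^{[0]},\dots,Y^{[16]}$. For $1\le i\le16$, draw an anchor
$Z^{[i]}\sim P^{\ell S}(Y^{[i]},\cdot)$. Starting from $Y^{(0)}=Y^{[0]}$, run
rounds $k=0,\dots,N-1$ with weights $\theta_k$, using the anchors in cyclic
order. Call the resulting states $Y^{(1)},\dots,Y^{(N)}$. Output
$X\sim\bar\pi_{Y^{(N)},1+b}$.

The algorithm makes $\ell^{O(1)}$ backward steps, each of size at most
$3\bar\Lambda/b$ in the original units. Since
$\lambda_{k+1}-\lambda_k=\theta_k/4$, $\lambda_k\ge1/2$, and $t_{k+1}\ge t_k/2$,
we have
\begin{equation}\label{eq:sched}
\lambda_{k+1}(1-\theta_k/2)\le\lambda_k\,,\qquad
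\lambda_{k+1}(1+\theta_kL)\le1\,,\qquad
\sum_k\theta_k\le2\,,\qquad t_N\le e^{-\ell}\,.
\end{equation}
The weights decrease, so those assigned to any one anchor sum to at most
$\theta_0+2/16\le1/6$.

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Let $\P$ be the law of the whole execution. Let $\Omega$ be the event that every
vector generated has norm at most $D^3$. The randomness consists of at most $D$
pieces: the inputs, the Gaussian vectors, and the deviation of each backward
step from its conditional mean. By (F1), and Cauchy--Schwarz for the inputs,
each piece has norm at most $D^2$ except with probability $e^{-2D}$. The mean of
$\bar\pi_{y,\tau}$ is $1$-Lipschitz in $y$ and has norm at most
$|y|+O(\sqrt n)$. So if all pieces are that small, each step of $P$ adds
$O(D^2)$ to the norm of the state, and the feedback contributes an overall
factor of at most $\prod_k(1+2\theta_k)\le e^4$. All norms are then at most
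$\ell^{O(1)}D^2\le D^3$. Hence $\P(\Omega^c)\le e^{-D}$.

Fix a Borel set $A$, and let $p=\P(\Omega\cap\{Y^{(N)}\in A\})$. Suppose that
$p\ge e^{-D}$, and let $\Q$ be $\P$ conditioned on this event. Every vector is
tame under $\Q$, also after further conditioning. Let $\mathcal A$ be the
collection of pairs $(Y^{[i]},Z^{[i]})$ for $1\le i\le16$; these pairs are
independent under $\P$. The chain rule gives
\begin{equation}\label{eq:chain}
\log\frac1p=\KL(\Q\mmid\P)\ge\sum_{i=0}^{16}K_i+\sum_{k<N}c^{(k)}\,.
\end{equation}
Here $K_i$ for $i\ge1$ is the relative entropy of the $i$-th pair, $K_0$ is that
of $Y^{[0]}$ given $\mathcal A$, and $c^{(k)}$ is that of round $k$ given
$(\mathcal A,Y^{(k)})$. Define
$H_k=\E_\Q\KL(\law_\Q(Y^{(k)}\mid\mathcal A)\mmid\nu)$.

Under $\P$, the spectral gap shows that each $Y^{[i]}$ has a density $f$
relative to $\nu$ with $\int f^2d\nu\le1+\delta$. By the Donsker--Varadhan
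formula, $\KL(\alpha\mmid\nu)\le2\KL(\alpha\mmid f\nu)+\delta$ for every law
$\alpha$. This and Proposition~\ref{prop:structure} yield
\[
\lambda_0H_0\le K_0+\delta\,,\qquad
\E_\Q\Phi(Z^{[i]})\le6K_i+\delta\quad(1\le i\le16)\,.
\]
Apply Lemma~\ref{lem:round} conditionally on $\mathcal A$, average, and multiply
by $\lambda_{k+1}$. If round $k$ uses anchor $i$, then \eqref{eq:sched} gives
\[
\lambda_{k+1}H_{k+1}\le\lambda_kH_k+c^{(k)}+6\theta_kK_i+\delta\,.
\]
Summing over $k$ and using \eqref{eq:chain}, we obtain
$\lambda_NH_N\le\log\frac1p+\delta$. Since $Y^{(N)}\in A$ under $\Q$, we also
have $H_N\ge\log\frac1{\nu(A)}$. As $t_N\log\frac1p\le De^{-\ell}\le\delta$, it
follows that $p\le e^\delta\nu(A)$.

In all cases, therefore, $\P(Y^{(N)}\in A)\le e^\delta\nu(A)+2e^{-D}$.
Equivalently, $\law Y^{(N)}$ is at most $e^\delta\nu$ plus a measure of mass
$2e^{-D}$. The last backward step maps $\nu$ to $\bar\pi$, and
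$e^\delta\le1+D^{-1}$ when $C_0$ is large.
\end{proof}

\section{Pointwise complexity for logconcave sampling}\label{sec:impl}

We now prove Theorem~\ref{thm:main}. Return to the original units, let $\bar\pi$
be the lift \eqref{eq:lift}, and let $\bar m$ be its mean. For a large constant
$C$, set
\[
D=C\Bigl(\frac{d(1+\Lambda)}\veps\Bigr)^5,\qquad h=\frac{\bar\Lambda}b\,,\qquad
\eta=\frac1{100d^2\ell}\,,\qquad J=1+\Bigl\lceil\frac{6\ell h}\eta\Bigr\rceil\,.
\]
Then $1\le h/\eta\le D$ and $J=d^2\bar\Lambda\polylog D$. A draw $X\sim\pi_0$ is
lifted to $(X,(V(X)+E)/d)$, where $E$ is an independent standard exponential.
This costs one query and preserves the density ratio.

\paragraph{Small backward steps.}
For $\eta'\le\eta$, we sample $\bar\pi_{w,\eta'}$ exactly by drawing from
$\sN(w-\eta'd\,e_n,\eta'I)$ until the point lies in $\K$. Each trial is one
query. The following estimate is a form of the per-step analysis in
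\cite{KVZ26,KV25a}.

\begin{lem}\label{lem:rej}
If $w\sim\bar\pi*\gamma_{\eta'}$, then for each integer $1\le t\le D$, more than
$t$ trials are needed with probability at most $15/t$.
\end{lem}

\begin{proof}
We may assume $\inf V=0$. Let $\mathcal Z=\int_\K e^{-d\cdot u_n}du$. By
\eqref{eq:ground}, $\K$ contains the unit ball about $11e_n$. For $r\ge0$, it
follows that $\K+B(0,r)\subset(1+r)\K-11re_n$, and hence
\[
\mathcal Z^{-1}\int_{\K+B(0,r)}e^{-d\cdot u_n}du\le(1+r)^ne^{11dr}\le e^{13dr}\,.
\]
Let $u=w-\eta'd\,e_n$, and let $p(u)$ be the success probability of one trial. A
separating halfspace gives $p(u)\le e^{-\dist(u,\K)^2/(2\eta)}$. Completing the
square shows that $u$ has density at most $\mathcal Z^{-1}e^{-d\cdot u_n}p(u)$.
Also,
\[
p(1-p)^t\le\min\{p,1/t\}\le
\int_{\log t}^\infty e^{-s}\,\mathbf 1[\dist(u,\K)\le\sqrt{2\eta s}\,]\,ds\,.
\]
The probability in question is thus at most
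$\int_{\log t}^\infty e^{-s+13d\sqrt{2\eta s}}\,ds$. Finally,
$13d\sqrt{2\eta s}\le1+s/\ell$ and $t^{1/\ell}\le e$, so this integral is at most
$2e^2/t$.
\end{proof}

\paragraph{Preparing the inputs.}
From a lifted draw of $\pi_0$, run $J$ steps of the proximal sampler with step
size $\eta$. If the total number of trials exceeds $C_2J\ell$, stop and start
again with a new draw. From a stationary start, Lemma~\ref{lem:rej} shows that
some step needs more than $D$ trials with probability $O(J/D)$, and that the
trial counts truncated at $D$ have total expectation $O(J\ell)$. For a large
constant $C_2$, the restart probability is then at most $1/400$. From $\pi_0$ it
is at most $10/\sqrt{400}=1/2$, by Cauchy--Schwarz.

The resulting point has density at most $2f_J$ relative to $\bar\pi$, where $f_J$
is the density for the unstopped chain. Since $\cpi(\bar\pi)\le h$, (F2) gives
$\|f_J-1\|_{L^2(\bar\pi)}\le\delta$. The point therefore satisfies the hypothesis
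of Lemma~\ref{lem:main}, and its law is at most $2\bar\pi$ plus a measure of mass
$\delta$. We prepare $17$ independent such points, with $O(1)$ draws and
$O(J\ell)$ queries in expectation.

\paragraph{Large backward steps.}
Lemma~\ref{lem:main} calls for samples from $\bar\pi_{y,\tau}$ with
$h\le\tau\le3h$. Each such $y$ has a \emph{companion} $x\in\K$, namely the input
or the output of the most recent backward step in the run that led to $y$. The
companion of $\tilde Y$ is that of $Z$. We implement a call by running $J$ steps
of the proximal sampler for $\bar\pi_{y,\tau}$ from $x$, with step size $\eta$.
After a forward step to $y'$, its backward step is $\bar\pi_{w,\eta'}$, where
\begin{equation}\label{eq:inner}
1/\eta'=1/\eta+1/\tau\,,\qquad w=\eta'\,(y'/\eta+y/\tau)\,.
\end{equation}

Suppose that $x$ and $y$ are within $D^3\sqrt h$ of $\bar m$. By (F1), a
stationary copy of this inner chain starts within $D^4\sqrt h$ of $x$, except with
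probability $e^{-2D}$. By (F3), the two copies can be coupled so that their
distance shrinks by a factor $1+\eta/\tau$ at every step. After $J-1$ steps it is
at most $\delta\sqrt\eta$. For $|x'-x''|\le\delta\sqrt\eta$, the Gaussian
likelihood ratio gives $\sN(x',\eta I)(A)\le e^\delta\sN(x'',\eta I)(A)+e^{-2D}$
for all $A$. So the law of the implemented call is at most
$e^\delta\bar\pi_{y,\tau}$ plus a measure of mass $O(e^{-2D})$.

Apply this to the calls in order, until some vector first violates the bound
that defines $\Omega$. Since $\P(\Omega^c)\le e^{-D}$, the law $\widehat\P$ of
the implemented execution satisfies
\begin{equation}\label{eq:dom}
\widehat\P(E)\le e^\delta\,\P(E)+O(e^{-D})\qquad\text{for every event }E\,.
\end{equation}
In particular, the law of its output $X$ is at most $(1+2/D)\bar\pi$ plus a
measure of mass $O(e^{-D})$.

\paragraph{Removing the additive error.}
Let $z_0=(0,V(0)/d)$. We claim that $|z_0-\bar m|\lesssim d\bar\Lambda^{1/2}$. By
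\eqref{eq:ground}, the density of $\bar\pi$ at $z_0$ is at least $e^{-10d}$ times
its maximum. Logconcavity then gives
$\bar\pi((A+z_0)/2)\ge2^{-n}e^{-5d}\bar\pi(A)$ for every $A$. Let $u$ be the unit
vector along $z_0-\bar m$, and take
$A=\{z:\ip{u,z-\bar m}\ge-2\bar\Lambda^{1/2}\}$, which has measure at least
$3/4$. Then $\ip{u,z-\bar m}\ge|z_0-\bar m|/2-\bar\Lambda^{1/2}$ with probability
at least $e^{-O(d)}$, and (F1) proves the claim.

Set $r_0=C_3d\sqrt{\bar\Lambda/\veps}$ for a large constant $C_3$. By Markov's
inequality, both $\bar\pi$ and $\bar\pi*\gamma_\eta$ give $B(z_0,r_0)$ measure at
least $1-\veps/20$. To finish, draw $w\sim\sN(X,\eta I)$, and declare failure if
$w\notin B(z_0,r_0)$. Otherwise return a sample from $\bar\pi_{w,\eta}$.

On this ball, the density of $\bar\pi*\gamma_\eta$ is at least
$\frac12(2\pi\eta)^{-n/2}e^{-2r_0^2/\eta}$. The exceptional mass contributes
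density at most $O(e^{-D})(2\pi\eta)^{-n/2}$ to the law of $w$. Our choice of $D$
ensures $2r_0^2/\eta\le D/2$. Hence the sub-probability law of the returned point
is at most $(1+3/D)\bar\pi$, with no additive error.

\paragraph{Query complexity.}
After the inputs are prepared, we also declare failure whenever a small backward
step needs more than $D$ trials. This can only decrease the sub-probability law
just bounded. After any failure, we restart the whole algorithm.

Let $\Pi_\tau$ be the law of $(x,x+\sqrt\tau\,G)$, for independent $x\sim\bar\pi$
and $G\sim\gamma$. We claim that at every large call, the law of $(x,y)$ is at
most $O(1)\Pi_\tau$ plus a measure of mass $\delta$. By \eqref{eq:dom} and the
preparation of the inputs, it suffices to consider the exact algorithm with
independent inputs of law $\bar\pi$, and to show that $(x,y)$ is then within
$\delta$ of $\Pi_\tau$ in total variation.

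For this we use the units of \S\ref{sec:feedback}. Suppose that the state and the
anchors, with their companions, are independent and stationary at the start of a
round. Then every call in Steps 1 and 2 has the stationary law. By
Lemma~\ref{lem:gauss}, the law of $\Xi$ given $Z$, the anchors, and the companions
is within $\delta$ of $\gamma_S$ in $W_2$, on average. Thus replacing
$\theta\Xi+\sqrt{1-\theta^2S}\,G$ by a fresh standard Gaussian costs $\delta$ in
total variation. After this replacement the call in Step 4 is stationary, and
the hypothesis holds for the next round. Summing over the rounds proves the
claim.

If $(x,y)\sim\Pi_\tau$, then this law is preserved at every inner step, and $w$ in
\eqref{eq:inner} has law $\bar\pi*\gamma_{\eta'}$. So at each small backward step,
including the final one, the law of $w$ is at most $O(1)\,\bar\pi*\gamma_{\eta'}$
plus a measure of mass $\delta$. By Lemma~\ref{lem:rej}, the step uses
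$O(\log D+\delta D)=O(\ell)$ queries in expectation and fails with probability
$O(1/D)$.

There are $J\ell^{O(1)}=d^2\bar\Lambda\polylog D$ such steps. For large $C$, an
attempt therefore fails with probability at most $\veps/4$, including the test on
$B(z_0,r_0)$. By \eqref{eq:liftcov}, the total expected number of queries is
$O(d^2\Lambda\polylog D)$, and the expected number of draws from $\pi_0$ is
$O(1)$. The final point has law at most
\[
\frac{1+3/D}{1-\veps/4}\,\bar\pi\le e^\veps\,\bar\pi\,.
\]
Let $X^*$ be its first $d$ coordinates. Then $\law X^*\le e^\veps\pi$, which
proves Theorem~\ref{thm:main}.\qed

\paragraph{Well-conditioned setting.}
For Corollary~\ref{cor:wc}, we use the rescaling $x\mapsto\sqrt{\beta/d}\,x$ of
\cite{KV26a}. The rescaled potential exceeds its minimum by at most $d/2$ on the
unit ball, so \eqref{eq:ground} holds. By (F3), the rescaled covariance is at most
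$(\kappa/d)I$. Density ratios are unchanged, and Theorem~\ref{thm:main} with
$\Lambda=\kappa/d$ gives the stated bound.\qed

\end{document}
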